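# GENERATIVE COLLAPSE IS REVERSIBLE IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model that is repeatedly refitted to its own samples degenerates, and the damage is usually regarded as permanent. We ask how much of the original distribution can be reconstructed from the last model alone. We study iterative maximum likelihood estimation (MLE) of a $d$-dimensional Gaussian or symmetric binary Gaussian mixture, under the discard-workflow with $n$ samples per generation. Our main result is that generation $T$ is worth $n/T+d$ real samples. This holds in the minimax sense, up to constants, for every class of well-conditioned distributions with bounded means and a fixed total variance. Thus an infinitely collapsed model is as informative as order $d$ real samples, although its own draws are worth about one. The information is carried by the eigenvectors of the vanishing covariance. An explicit decoder extracts it: every linear functional of the true mean and normalized covariance is recovered with error $\widetilde O(d^{-1/2})$, and sparse classification problems are solved at the Bayes risk. Finally, if the data are padded with pure-noise features, the original parameters remain estimable at rate $n^{-1/2}$ after any number of generations, with efficiency arbitrarily close to $1/3$.

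## 1 INTRODUCTION

Models are increasingly trained on the outputs of earlier models. When each generation sees only its predecessor's samples, the fitted distribution eventually degenerates. Shumailov et al. (2024) call this *model collapse* and describe the resulting defects as irreversible. The usual quantitative account is that errors add across generations, so that $T$ generations of $n$ samples are worth $n/T$ real samples (Dohmatob et al., 2024; Dey & Donoho, 2024).

Anonymous (2027) showed that something survives. For a Gaussian mixture, the fitted covariance vanishes, which freezes the fitted mean at a random point. This point has the mean and covariance of a single real observation from the positive class, so it gives a classifier that beats chance. That guarantee is weak in high dimension. The bound on the excess risk grows linearly in $d$, and at a fixed signal-to-noise ratio the risk of this classifier tends to $1/2$ (Corollary 4.1).

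The underlying question concerns all downstream tasks and all ways of using the model: *how much does a collapsed model still know about the real distribution?* Our contributions are as follows.

- **Collapse preserves a flag of subspaces.** For every $k$, the top $k$ eigenvectors of the collapsed covariance span a subspace distributed exactly as the span of $k$ centered real samples. This remains true for general affine-equivariant learners (Section 3).
- **Generation $T$ is worth $n/T+d$ real samples.** We prove matching minimax bounds for every $n$, $d$, $T$ and every well-conditioned, normalized parameter class (Section 4.1). After generation $n/d$, only a constant factor more is ever lost.
- **One explicit decoder reverses the collapse.** It uses no real data and no structural assumption, and it needs only a bound on the true parameters. For sparse tasks it removes discriminative collapse entirely (Sections 4.2 and 4.3).
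- **Noise features protect a low-dimensional model.** With padding, the discard-workflow retains efficiency arbitrarily close to $1/3$ at all generations, in place of $1/T$ (Section 5).

### 1.1 Related work

**Generative model collapse.** Covariance collapse for Gaussian fitting is studied by Alemohammad et al. (2024), Bertrand et al. (2024) and Shumailov et al. (2024), and its speed by Suresh et al. (2024). These works compare the fitted distribution with the true one. We treat the fitted parameters as a statistic from which the truth is to be estimated.

**Downstream effects and remedies.** Our starting point is Anonymous (2027). Their Lemma D.1 is the case $k=0$ of our Theorem 3.1(ii), and we reuse its characteristic-function argument. Established remedies accumulate data (Gerstgrasser et al., 2024; Barzilai & Shamir, 2025), inject real samples (Turgeman & Tirer, 2026), or verify synthetic ones (Feng et al., 2025). In fixed dimension, Dey & Donoho (2024) obtain limiting efficiency $6/\pi^2$ for accumulation and efficiency $1/T$ for discarding. The term $d$ is invisible in their limit $n\to\infty$.

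**Matrix products and statistical tools.** Convergence of an isotropic matrix product to a uniformly random flag is classical (Furstenberg, 1963; Oseledets, 1968; Norris et al., 1986). So is the triangularization we use (Newman, 1986). Crane & Volkov (2024) study an opinion model that contains our Markov chain, and identify the limiting top eigenvector. Expected random projections also arise in sketching (Dereziński et al., 2020). Our comparison of experiments follows the testing method of Le Cam (1973) and Birgé (1983). Our information bound spreads a change of initial condition over many steps, as in Arnaudon et al. (2006) and Altschuler & Chewi (2023). To our knowledge, the statistical results of Sections 4 and 5 are new.

## 2 PROBLEM FORMULATION

For $\theta=(\mu,\Sigma)$, the symmetric binary Gaussian mixture $\mathbb P_\theta$ is
$$Y\sim\mathrm{Unif}\{\pm1\},\qquad X\mid Y\sim\mathcal N_d(Y\mu,\Sigma).$$
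The vector $YX\sim\mathcal N_d(\mu,\Sigma)$ is independent of $Y$. Our estimation results therefore apply equally to fitting a single Gaussian. Throughout, $d\ge2$ and $n\ge d+1$.

### 2.1 The discard-workflow of iterative MLE

Start from $\theta_0=\theta_\star=(\mu_\star,\Sigma_\star)$. Given $\theta_t=(\mu_t,\Sigma_t)$, draw $n$ samples from $\mathbb P_{\theta_t}$ and let $\theta_{t+1}$ be their MLE. Conditionally on the past,
$$\mu_{t+1}\sim\mathcal N_d(\mu_t,\Sigma_t/n),\qquad n\Sigma_{t+1}\sim\mathbb W_d(n-1,\Sigma_t),\tag{2.1}$$
independently, where $\mathbb W_d$ is the Wishart law. Only the first generation sees real data. As $T\to\infty$, almost surely $\Sigma_T\to0$ and $\mu_T\to\mu_\infty$ (Anonymous, 2027, Section 3).

### 2.2 Minimax accuracy and classification risk

Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. Fix $K\ge1$ and set
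$$\Theta_K=\{(\mu,\Sigma):|\mu|\le K,\ K^{-1}I\preceq\Sigma\preceq KI\},\qquad \varrho(\theta,\theta')^2=|\mu-\mu'|^2+|\Sigma-\Sigma'|^2 .$$
The constants $c,C>0$ depend only on $K$ and may change between lines. On $\Theta_K$ we have $c\varrho^2\le\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le C\varrho^2$.

**Definition 2.1 (Minimax accuracy).** Let $\Theta\subseteq\Theta_K$. The *minimax accuracy* of an observation is the infimum of the $\varepsilon>0$ for which some, possibly randomized, estimator $\check\theta$ satisfies
$$\sup_{\theta_\star\in\Theta}\mathbb P\{\varrho(\check\theta,\theta_\star)>\varepsilon\}\le\tfrac14 .$$
We denote it by $\varepsilon_T(\Theta)$ when only $\theta_T$ is observed. We denote it by $\varepsilon^{\rm real}_N(\Theta)$ when $\lfloor N\rfloor$ independent real samples are observed.

The classifier $x\mapsto\operatorname{sign}(w^\top x)$ has risk $\mathcal R(w)=\Phi\big(-w^\top\mu_\star/\sqrt{w^\top\Sigma_\star w}\big)$, where $\Phi$ is the standard normal distribution function.

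## 3 THE COLLAPSED STATE UNDER THE DISCARD-WORKFLOW

### 3.1 Exact law of the collapsed state

The eigenvalues of $\Sigma_T$ vanish at different exponential rates, and this makes its eigenvectors converge. Let $P_{k,T}$ be the orthogonal projector onto the top $k$ eigenvectors of $\Sigma_T$. For $1\le j\le d$, define the perpetuity
$$R_j=\frac1n\sum_{t\ge0}\prod_{r=1}^tb_r,\qquad nb_r\overset{\rm i.i.d.}{\sim}\chi^2_{n-j}.\tag{3.1}$$
Its mean is $1/j$.

**Theorem 3.1 (Law of the collapsed state).** *For every $\theta_\star$ with $\Sigma_\star\succ0$, the limits $P_k=\lim_TP_{k,T}$ exist almost surely.*

*(i) Let $O=(o_1,\dots,o_d)$ be a Haar orthogonal matrix. There is a random vector $\xi$, independent of $O$, such that jointly in law*
$$\operatorname{range}P_k=\Sigma_\star^{1/2}\operatorname{span}(o_1,\dots,o_k)\ \text{ for all }k,\qquad\mu_\infty=\mu_\star+\Sigma_\star^{1/2}O\xi .$$

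*(ii) For each $0\le k<d$,*
$$\big(P_k,\ (I-P_k)\mu_\infty\big)\overset d=\Big(P_k,\ (I-P_k)\big(\mu_\star+\sqrt{R_{k+1}}\,\Sigma_\star^{1/2}z\big)\Big),\tag{3.2}$$
*where $P_k$, $R_{k+1}$ and $z\sim\mathcal N_d(0,I)$ are independent. Also $\sum_{j>k}\xi_j^2\overset d=R_{k+1}\chi^2_{d-k}$, with independent factors.*

See Appendix B.1 for the proof. The left side of (3.2) describes the affine subspace $\mu_\infty+\operatorname{range}P_k$. If $R_{k+1}$ is replaced by its mean, the right side describes the affine span of $k+1$ real samples $Y_iX_i$.

We call $(\mu_\infty,P_1,\dots,P_{d-1})$ the *collapsed state*. It is the observation that defines $\varepsilon_\infty(\Theta)$. Anyone who holds $\theta_T$ can continue (2.1) without knowing $\theta_\star$. Hence an estimator based on the collapsed state is also a randomized estimator based on $\theta_T$, for every $T$.

### 3.2 The limiting eigenspaces do not depend on the learner

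Suppose each generation instead draws $\mu_t+\Sigma_t^{1/2}\epsilon_i$, with $\epsilon_i$ i.i.d. from a fixed rotation-invariant law. Suppose it refits with a scatter estimator satisfying $\widehat S((Ax_i+b)_i)=A\widehat S((x_i)_i)A^\top$ for invertible $A$. This covers temperature scaling, truncated or heavy-tailed sampling, and affine-equivariant robust estimators. Put $W=\widehat S(\epsilon_1,\dots,\epsilon_n)$.

**Proposition 3.1.** *Suppose $W\succ0$ almost surely, $\mathbb E\|\log W\|<\infty$, and $W$ is not almost surely a multiple of $I$. Then the projectors $P_k$ exist and have the joint law in Theorem 3.1(i).*

The proof is in Appendix B.2.

## 4 CAN GENERATIVE COLLAPSE BE REVERSED?

### 4.1 Generation $T$ is worth $n/T+d$ real samples

Our main result compares the last model with real data, for an arbitrary parameter class.

**Theorem 4.1.** *Let $1\le T\le\infty$ and $N_T=n/T+d$. For every nonempty class $\Theta\subseteq\Theta_K$ on which $\operatorname{tr}\Sigma=d$,*
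$$C^{-1}\,\varepsilon^{\rm real}_{CN_T}(\Theta)\ \le\ \varepsilon_T(\Theta)\ \le\ C\,\varepsilon^{\rm real}_{N_T/C}(\Theta).\tag{4.1}$$
*The constant $C$ depends only on $K$.*

The proof is in Appendices C.1 and C.2. No convexity or regularity of $\Theta$ is needed. The normalization fixes one scalar, the total variance, and holds for standardized features.

Minimax rates for Gaussian estimation in Kullback–Leibler loss therefore transfer to recursive training by substituting $N_T$ for the sample size. For example, with identity covariance and $s$-sparse means, the standard rate gives
$$\varepsilon_T^2\asymp\frac{s\log(ed/s)}{n/T+d}.$$
More generally, suppose a sequence of classes can be learned consistently from $cd$ real samples for every $c>0$. Then the entire $d$-dimensional distribution can be recovered in total variation from the collapsed state.

### 4.2 An explicit decoder

The estimator behind Theorem 4.1 searches over $\Theta$. We now give a formula that does not use $\Theta$. Write $\sigma_\star^2=\operatorname{tr}\Sigma_\star/d$ and $S_\star=\Sigma_\star/\sigma_\star^2$.

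By (3.2), $(I-P_k)\mu_\infty$ estimates $\mu_\star$ and $(d/k)P_k$ estimates $S_\star$. Both are nearly unbiased at $k=1$, but accurate only for large $k$. The key observation is that $\mathbb EP_k$ is, up to a negligible error, a polynomial in $k$ of degree $O(\log d)$. We can therefore extrapolate from large $k$ back to $k=1$.

Let $L=\lceil3K^2\log d\rceil+2$ and $m=\lfloor d/(2L^2)\rfloor$. For $1\le i\le L$, take the Richardson extrapolation nodes and weights
$$k_i=1+mi^2,\qquad c_i=\prod_{l\le L,\ l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i-1}L!^2}{(L-i)!\,(L+i)!}.$$
The decoder is
$$\check\mu=\sum_ic_i(I-P_{k_i})\mu_\infty,\qquad\check S=\sum_ic_i\frac d{k_i}P_{k_i},\qquad\check\sigma^2=\sum_ic_i\frac{k_i+1}d\,|(I-P_{k_i})\mu_\infty|^2.\tag{4.2}$$

**Theorem 4.2.** *Let $\theta_\star\in\Theta_K$ and $2\le q\le m$. For every vector $v$ and matrix $H$ with $|v|=|H|=1$,*
$$\|v^\top(\check\mu-\mu_\star)\|_{L^q}+\|\langle H,\check S-S_\star\rangle\|_{L^q}\le C\log^2d\,\sqrt{\frac qd},\qquad\|\check\sigma^2-\sigma_\star^2\|_{L^2}\le\frac{C\log^2d}{\sqrt d}.$$
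*The bound for $\check S$ also holds for every learner in Proposition 3.1.*

See Appendix C.3. The first bound matches the deviations of empirical moments from order $d/\log^4d$ real samples. In particular, all entries of $\mu_\star$ and $S_\star$ are recovered simultaneously with error $O_{\mathbb P}(d^{-1/2}\log^{5/2}d)$.

### 4.3 Does any discriminative collapse remain?

For sparse tasks it does not. Let $\check w$ maximize $w^\top\check\mu/\sqrt{w^\top\check Sw}$ over $s$-sparse unit vectors. Choose it arbitrarily if $\check S$ is not positive on all such vectors.

**Corollary 4.1.** *Let $d\to\infty$ with $s\log^5d=o(d)$. Uniformly over $\theta_\star\in\Theta_K$ and $n\ge d+1$,*
$$\mathbb E\,\mathcal R(\check w)-\min_{w\ne0\ s\text{-sparse}}\mathcal R(w)\to0,\qquad\text{whereas}\qquad\mathbb E\,\mathcal R(\mu_\infty)\to\tfrac12 .$$

The proof is in Appendix C.4. The direction $\mu_\infty$ is the limit of the regularized plug-in classifier of Anonymous (2027). If the Bayes direction $\Sigma_\star^{-1}\mu_\star$ is $s$-sparse, that classifier tends to chance, while the decoded classifier attains the Bayes risk from the same model.

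## 5 LARGE-SAMPLE LAW OF THE DECODED PARAMETER UNDER PADDING

The floor in Theorem 4.1 grows with the dimension. This suggests raising the dimension on purpose.

Let the real data have fixed dimension $p$ and parameter $\theta_\circ=(\mu_\circ,\Sigma_\circ)$. Append $d-p$ independent standard normal coordinates to each real sample, so that $\mu_\star=(\mu_\circ,0)$ and $\Sigma_\star=\operatorname{diag}(\Sigma_\circ,I)$. Then run the unmodified discard-workflow. The first $p$ coordinates evolve, and collapse, exactly as they would without padding.

Let $E\in\mathbb R^{d\times p}$ consist of the first $p$ coordinate vectors. Put $W_k=E^\top(I-P_k)E$ and
$$\check\theta^{(k)}=\Big(W_k^{-1}E^\top(I-P_k)\mu_\infty,\ \ \frac{d-k}k\,(W_k^{-1}-I)\Big).$$
For an integer $J\ge2$, define
$$\check\theta_J=\sum_{i=1}^{J-1}\frac{6i(J-i)}{J(J^2-1)}\,\check\theta^{(\lfloor id/J\rfloor)} .$$

**Theorem 5.1.** *Fix $\theta_\circ$ and $J$. Let $\mathcal I$ be the Fisher information of one real sample. As $d\to\infty$, for any $n=n(d)\ge d+1$,*
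$$\sqrt d\,(\check\theta_J-\theta_\circ)\Rightarrow\mathcal N\Big(0,\ \frac{3J^2}{J^2-1}\,\mathcal I^{-1}\Big).$$

The proof, in Appendix D, shows that the errors of the $\check\theta^{(k)}$ are rescaled values of a Brownian bridge. With $d=n-1$, the efficiency relative to the MLE from the $n$ real samples is $(1-J^{-2})/3$. By Section 3.1, this efficiency is available at every generation.

The constant $3$ agrees with the information in the limiting eigenspaces. Let $Q_k$ be an orthonormal basis of $\operatorname{range}P_k$. The density of the flag relative to the uniform law is the Poisson kernel (Furstenberg, 1963)
$$(\det\Sigma_\star)^{-(d-1)/2}\prod_{k<d}\det(Q_k^\top\Sigma_\star^{-1}Q_k)^{-1}.$$
At $\Sigma_\star=I$, its score in a traceless symmetric direction $H$ is $\sum_j(\frac{d+1}2-j)\,o_j^\top Ho_j$. This has variance $\frac{d(d+1)}{6(d+2)}|H|^2$, while one real sample has information $|H|^2/2$. So the flag carries the Fisher information of exactly $\frac{d(d+1)}{3(d+2)}$ real samples about the shape of the covariance.

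## 6 DISCUSSION

Under iterative Gaussian MLE, degeneration of the fitted distribution and loss of information are different events. The information decays like $n/T$ until generation $n/d$ and then stays at order $d$ samples. Sampling from the collapsed model does not reveal this information, but its eigenvectors do.

The results have several limits.

- They assume exact parameters. The eigenvalues of $\Sigma_T$ separate exponentially, so resolving them takes a number of digits that grows linearly in $T$.
- They rely on affine equivariance, which a ridge added during training would break.
- They do not extend to all models. A categorical model is absorbed at one symbol and retains nothing else.
- We have not shown that the logarithms in Theorem 4.2 are necessary, or that the constant $3$ is optimal among decoders that also use $\mu_\infty$.

## A PRELIMINARIES ON RANDOM MATRICES

We use four standard facts. Singular values are denoted by $s_1\ge\dots\ge s_d$.

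**Lemma A.1 (Matrix products).** *Let $G_t$ be i.i.d. invertible matrices with $\mathbb E\log^+\|G_1^{\pm1}\|<\infty$.*

*(i) (Oseledets, 1968) Suppose the Lyapunov exponents are distinct. Then almost surely, for each $k<d$, the product $G_1\cdots G_T$ has $s_{k+1}/s_k\to0$, and the span of its top $k$ left singular vectors converges.*

*(ii) (Newman, 1986) If the law of $G_1$ is orthogonally invariant on both sides, the exponents are $\mathbb E\log B_{jj}$, where $G_1=QB$ is the QR decomposition.*

*(iii) (Goldsheid & Margulis, 1989) If $\det G_1>0$ and the support of $G_1/(\det G_1)^{1/d}$ generates the group $SL_d(\mathbb R)$, the exponents are distinct.*

**Lemma A.2** (Meckes, 2019, Chapter 5)**.** *If $O$ is Haar on $SO(d)$ and $f$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{t(f(O)-\mathbb Ef(O))}\le e^{Ct^2/d}$ for all real $t$.*

**Lemma A.3** (Davis, 1957; Lewis, 1996)**.** *Let $f$ be a permutation-symmetric convex function on a cube $[-a,a]^d$ or on $\mathbb R^d$. Then $f$ applied to the eigenvalues is convex on the corresponding set of symmetric matrices. If $f$ is differentiable on $\mathbb R^d$, the gradient at $V\operatorname{diag}(x)V^\top$ is $V\operatorname{diag}(\nabla f(x))V^\top$.*

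**Lemma A.4** (Gupta & Nagar, 2000, Section 3.3)**.** *If $W\sim\mathbb W_d(\nu,I)$ with $\nu>d+1$, then*
$$\mathbb EW^{-1}=\frac I{\nu-d-1},\qquad\mathbb E[WAW^{-1}]=\frac{\nu A-A^\top-(\operatorname{tr}A)I}{\nu-d-1}.$$

## B OMITTED DETAILS AND PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

**Step 1: a matrix product.** Let $B$ be upper triangular with independent entries, where $B_{jj}>0$, $nB_{jj}^2\sim\chi^2_{n-j}$, and $B_{ij}\sim\mathcal N(0,1/n)$ for $i<j$. Bartlett's decomposition gives $nB^\top B\sim\mathbb W_d(n-1,I)$.

Let $G=QB$ with $Q$ an independent Haar matrix. Its law is invariant on both sides, and $nGG^\top$ has the same Wishart law. Take i.i.d. copies $G_t$ and independent standard normal vectors $g_t$. The chain (2.1) is realized by
$$\Sigma_T=\Sigma_\star^{1/2}(G_1\cdots G_T)(G_1\cdots G_T)^\top\Sigma_\star^{1/2},\qquad\mu_T=\mu_\star+\frac{\Sigma_\star^{1/2}}{\sqrt n}\sum_{t\le T}G_1\cdots G_{t-1}g_t .$$

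The numbers $\mathbb E\log B_{jj}$ strictly decrease in $j$. By Lemma A.1, the product $G_tG_{t+1}\cdots$ has a limit flag $\mathcal F_t$ of top left singular spaces.

For any invertible $A$, the limit flag of $AG_tG_{t+1}\cdots$ is $A\mathcal F_t$. To see this, split a partial product $M$ into its best rank-$k$ approximation $M_k$ and an error of norm $s_{k+1}(M)$. Since $s_k(AM)\ge s_d(A)s_k(M)$, the top $k$ left singular vectors of $AM$ lie within $O(s_{k+1}(M)/s_k(M))$ of $A\operatorname{range}M_k$.

Hence the $P_k$ exist and project onto the members of $\Sigma_\star^{1/2}\mathcal F_1$. Also $\mathcal F_t=G_t\mathcal F_{t+1}$.

**Step 2: triangularization.** Fix $T$. Let $Q_{T+1}$ be an orthonormal frame adapted to $\mathcal F_{T+1}$, chosen as a function of that flag. Going backwards from $t=T$, form the QR decompositions $G_tQ_{t+1}=Q_tB_t$.

Since $Q_{t+1}$ depends only on later matrices, right invariance shows that the $G_tQ_{t+1}$ are i.i.d. copies of $G$. Thus $Q_1$ is Haar and is independent of $B_1,\dots,B_T$, which are i.i.d. copies of $B$. The frame $Q_1$ is adapted to $\mathcal F_1$.

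The vectors $\tilde g_t=Q_t^\top g_t$ are i.i.d. standard normal and independent of all the matrices. Moreover,
$$\sum_{t\le T}G_1\cdots G_{t-1}g_t=Q_1\sum_{t\le T}B_1\cdots B_{t-1}\tilde g_t.\tag{B.1}$$
The terms are orthogonal in $L^2$, with second moments $d(1-1/n)^{t-1}$. Letting $T\to\infty$ in the resulting identity in law proves (i), with
$$\xi=n^{-1/2}\sum_{t\ge1}B_1\cdots B_{t-1}\tilde g_t$$
built from infinite i.i.d. sequences.

**Step 3: the last $d-k$ coordinates.** By triangularity, $\xi_{>k}$ is the same series built from the lower-right blocks of the $B_t$. These blocks are Bartlett factors for $\mathbb W_{d-k}(n-1-k,I)/n$.

Let $O'$ be an independent Haar matrix of size $d-k$. Identity (B.1) for the blocks gives
$$O'\xi_{>k}\overset d=n^{-1/2}\sum_{t\ge1}G_1'\cdots G_{t-1}'g_t',\qquad nG_t'G_t'^\top\sim\mathbb W_{d-k}(n-1-k,I).$$
For $v\ne0$, the successive ratios of $|(G_1'\cdots G_t')^\top v|^2$ are i.i.d. $\chi^2_{n-1-k}/n$. Conditioning on the $G_t'$ shows that the characteristic function of the series is $\mathbb E\exp(-R_{k+1}|v|^2/2)$.

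So $O'\xi_{>k}$ is distributed as $\sqrt{R_{k+1}}$ times an independent standard normal vector. Replace $O$ by $O\operatorname{diag}(I_k,O')$, which changes neither its law nor $P_k$. Since $(I-P_k)\Sigma_\star^{1/2}o_j=0$ for $j\le k$, part (ii) follows. $\square$

### B.2 Proof of Proposition 3.1

Equivariance gives $\Sigma_{t+1}=\Sigma_t^{1/2}W_t\Sigma_t^{1/2}$, with i.i.d. copies $W_t$ of $W$. The law of $W$ is invariant under orthogonal conjugation. The covariance chain is therefore realized as in Step 1 above, with $G=W^{1/2}Q$ and $Q$ Haar on $SO(d)$.

The law of $G$ is $SO(d)$-invariant on both sides. Hence the group generated by the support of $G/(\det G)^{1/d}$ contains $SO(d)$ and a non-orthogonal matrix. It equals $SL_d(\mathbb R)$, because $SO(d)$ is a maximal subgroup (Brauer, 1965).

By Lemma A.1, the limit flag $\mathcal F_1$ exists. Its law is rotation invariant, hence uniform. As before, the eigenspaces of $\Sigma_T$ converge to $\Sigma_\star^{1/2}\mathcal F_1$. $\square$

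## C OMITTED DETAILS AND PROOFS FOR SECTION 4

### C.1 Several key lemmas

For a given $k$, split $O=(Q,Q_\perp)$ after its $k$-th column. With $\Sigma=\Sigma_\star$, Theorem 3.1 gives
$$P_k=\Sigma^{1/2}Q(Q^\top\Sigma Q)^{-1}Q^\top\Sigma^{1/2},\qquad I-P_k=\Sigma^{-1/2}Q_\perp(Q_\perp^\top\Sigma^{-1}Q_\perp)^{-1}Q_\perp^\top\Sigma^{-1/2}.\tag{C.1}$$

**Lemma C.1 (Fluctuations).**

*(i) For integers $1\le r\le j$, we have $\|R_j\|_{L^r}\le1/(j-r+1)$. For $j\ge2$, we have $\operatorname{Var}R_j\le2/j^3$.*

*(ii) On $\Theta_K$, the projector $P_k$ is $C$-Lipschitz in $O$ and in $\Sigma$, in the Frobenius norm. For every matrix $H$,*
$$\mathbb E\exp\langle H,P_k-\mathbb EP_k\rangle\le\exp(C|H|^2/d).$$

*Proof.* (i) By the AM–GM inequality,
$$\mathbb E(nb_1)^r=\prod_{i=0}^{r-1}(n-j+2i)\le(n-j+r-1)^r.$$
Minkowski's inequality in (3.1) gives the first claim. The identity $R_j\overset d=1/n+b_1R_j'$, with $R_j'$ an independent copy, gives
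$$(1-\mathbb Eb_1^2)\operatorname{Var}R_j=j^{-2}\operatorname{Var}b_1.$$
Here $\operatorname{Var}b_1\le2/n$ and $1-\mathbb Eb_1^2\ge j/n$.

(ii) Let $P,P'$ project onto the ranges of full-rank $d\times k$ matrices $A,A'$. Then
$$|P-P'|=\sqrt2\,|(I-P')P|=\sqrt2\,|(I-P')(A-A')A^+|\le\sqrt2\,\|A^+\|\,|A-A'|.$$
Apply this to $A=\Sigma^{1/2}Q$. Changing the sign of a column of $O$ does not change $P_k$, so Lemma A.2 applies. $\square$

The next lemma shows that a single projector identifies the parameter stably.

**Lemma C.2 (Identifiability).** *Let $k=\lfloor d/2\rfloor$, $F(\Sigma)=\mathbb EP_k$, and $\Psi(\theta)=\big(F(\Sigma),(I-F(\Sigma))\mu\big)$. On $\Theta_K\cap\{\operatorname{tr}\Sigma=d\}$,*
$$c\,\varrho(\theta,\theta')\le|\Psi(\theta)-\Psi(\theta')|\le C\varrho(\theta,\theta').$$

*Proof.* The upper bound follows from Lemma C.1(ii). By (C.1) and $\mathbb EQ_\perp Q_\perp^\top\succeq I/2$, we have $I-F(\Sigma)\succeq I/(2K^2)$. It therefore suffices to show $|F(\Sigma)-F(\Sigma')|\ge c|\Sigma-\Sigma'|$.

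For symmetric $A$, let $A^0$ denote its traceless part, and put
$$\varphi(A)=\mathbb E\log\det(Q^\top e^AQ).$$
This is a symmetric function of the eigenvalues of $A$. For diagonal $A,H$ and $\Sigma=e^A$, differentiation gives
$$\partial_H\varphi(A)=\mathbb E\operatorname{tr}(P_kH),\qquad\partial_H^2\varphi(A)=\mathbb E|(I-P_k)HP_k|^2 .$$
Suppose $\|A\|\le\log K$. Since $H$ commutes with $\Sigma$, (C.1) yields $|(I-P_k)HP_k|\ge K^{-1}|Q_\perp^\top HQ|$. Also
$$\mathbb E|Q_\perp^\top HQ|^2=\frac{k(d-k)}{(d-1)(d+2)}|H^0|^2\ge\frac15|H^0|^2 .$$
By Lemma A.3, $\varphi(A)-|A^0|^2/(10K^2)$ is convex on $\{\|A\|\le\log K\}$.

By sign symmetry, $F(\Sigma)$ is diagonal whenever $\Sigma$ is. The same lemma then gives $\nabla\varphi(\log\Sigma)=F(\Sigma)$. For $D=\log\Sigma-\log\Sigma'$, monotonicity of the gradient yields
$$\langle F(\Sigma)-F(\Sigma'),D\rangle\ge|D^0|^2/(5K^2).$$
Both $F(\Sigma)$ and $F(\Sigma')$ have trace $k$, so $|F(\Sigma)-F(\Sigma')|\ge|D^0|/(5K^2)$.

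Finally, write $D=D^0+tI$. The matrix exponential is Lipschitz in the Frobenius norm on symmetric matrices of bounded operator norm, so $|\Sigma-e^t\Sigma'|\le C|D^0|$. Taking traces gives $\sqrt d\,|1-e^t|\le C|D^0|$. Hence $|\Sigma-\Sigma'|\le C|D^0|$. $\square$

**Lemma C.3 (Information bound).** *For $\theta,\theta'\in\Theta_K$ and $1\le T\le\infty$, the laws of generation $T$ started from $\theta'$ and from $\theta$ have Kullback–Leibler divergence at most $CN_T\,\varrho(\theta,\theta')^2$.*

*Proof.* If $n\le6d$, apply data processing to the $n$ real samples. Otherwise let $r=\min(T,\lfloor n/d\rfloor)$. By data processing, it suffices to prove the bound $Cn\varrho^2/r$ at generation $r$.

An invertible affine map $x\mapsto Ax+b$ acts on parameters by $(\mu,\Sigma)\mapsto(A\mu+b,A\Sigma A^\top)$. This action commutes with the transition (2.1). We may thus take $\theta=(0,I)$ and $\theta'=(h,e^{2H})$, where $H$ is symmetric, $\|H\|\le C$, and $|h|+|H|\le C\varrho$.

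Let $\tau(x)=e^{H/r}x+b$, where $b=(\sum_{i=0}^{r-1}e^{iH/r})^{-1}h$. Then $\tau^r\theta=\theta'$. With $Z=e^{H/r}-I$, we have $|Z|+|b|\le C\varrho/r$.

Let $\theta_t$ be the chain started from $\theta$. Consider a second chain from $\theta$ that applies $\tau$ before each transition. Its state at time $t$ has the law of $\tau^t\theta_t$. At time $r$ this is the law of the chain started from $\theta'$. By the chain rule for the two path laws and affine invariance, the divergence at time $r$ is at most
$$n\sum_{t<r}\mathbb E\,\mathrm{KL}(\mathbb P_{\tau\theta_t}\|\mathbb P_{\theta_t})=\frac n2\sum_{t<r}\big[a_t+e_t+2\operatorname{tr}(Z-H/r)\big],\tag{C.2}$$
where
$$a_t=\mathbb E|\Sigma_t^{-1/2}Z\Sigma_t^{1/2}|^2,\qquad e_t=\mathbb E|\Sigma_t^{-1/2}(Z\mu_t+b)|^2.$$

Put $\beta=n/(n-d-2)$ and $M=\Sigma_t^{-1/2}Z\Sigma_t^{1/2}$. Note that $\operatorname{tr}M^2=\operatorname{tr}Z^2\ge0$. For an independent $W\sim\mathbb W_d(n-1,I)$, Lemma A.4 gives
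$$\mathbb E_W\operatorname{tr}(W^{-1}MWM^\top)=\frac{(n-1)|M|^2-\operatorname{tr}M^2-(\operatorname{tr}M)^2}{n-d-2}\le\beta|M|^2 .$$
Thus $a_{t+1}\le\beta a_t$. Conditional independence in (2.1) and Lemma A.4 give $e_{t+1}=\beta(e_t+a_t/n)$. Consequently
$$a_t\le\beta^t|Z|^2,\qquad e_t\le\beta^t(|b|^2+t|Z|^2/n).$$
For $t\le n/d$ we have $\beta^t\le e^6$. Also $\operatorname{tr}(Z-H/r)\le C|H|^2/r^2$. Each bracket in (C.2) is therefore at most $C\varrho^2/r^2$, which proves the claim. $\square$

To compare experiments, say that a statistic $U$ *separates $\Theta$ at rate $N'$* if there is a map $\Psi$ with the following two properties.

- It is bi-Lipschitz: $C_0^{-1}\varrho(\theta,\theta')\le|\Psi(\theta)-\Psi(\theta')|\le C_0\varrho(\theta,\theta')$ on $\Theta$, with $C_0$ depending only on $K$.
- Under each $\theta\in\Theta$ there is an event $\mathcal G$ of probability at least $0.9$, possibly on an enlarged probability space, such that
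$$\mathbb P_\theta\big(\mathcal G,\ \langle U-\Psi(\theta),D\rangle\ge|D|^2/4\big)\le e^{-N'\varrho(\theta',\theta'')^2}\tag{C.3}$$
for all $\theta',\theta''\in\Theta$, where $D=\Psi(\theta'')-\Psi(\theta')$.

**Lemma C.4 (Comparison).** *Suppose experiment $\mathcal E$ has pairwise divergences at most $N\varrho^2$. Suppose experiment $\mathcal E'$ has a statistic that separates $\Theta$ at rate $70N$. Then the minimax accuracy of $\mathcal E'$ is at most $8C_0^2+2$ times that of $\mathcal E$.*

*Proof.* Let $\varepsilon$ exceed the minimax accuracy of $\mathcal E$. Let $\mathcal N\subseteq\Theta$ be a maximal set with pairwise distances greater than $2\varepsilon$. It is finite. If it is a single point, the claim is immediate.

Otherwise, $\mathcal E$ identifies each point of $\mathcal N$ with probability at least $3/4$. By Pinsker's inequality, distinct points of $\mathcal N$ satisfy $N\varrho^2\ge1/2$. By Fano's inequality, a subset with $M\ge2$ points and diameter $r$ satisfies
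$$\log M\le\tfrac43(Nr^2+\log2)\le4Nr^2.\tag{C.4}$$

In $\mathcal E'$, output the point of $\mathcal N$ whose image under $\Psi$ is nearest to $U$. Fix the true $\theta$, and choose $\theta'\in\mathcal N$ within $2\varepsilon$ of it. If the output is $\theta''$, then $\langle U-\Psi(\theta'),D\rangle\ge|D|^2/2$. If also $\varrho(\theta',\theta'')\ge8C_0^2\varepsilon$, then $|\Psi(\theta)-\Psi(\theta')|\le|D|/4$, so the deviation in (C.3) occurs.

Let $r_j=2^j/\sqrt{2N}$ for $j\ge0$. By (C.4), at most $e^{64Nr_j^2}$ points of $\mathcal N$ have distance in $[r_j,2r_j)$ from $\theta'$. The probability of an output with $\varrho(\theta',\theta'')\ge8C_0^2\varepsilon$ is thus at most
$$0.1+\sum_{j\ge0}e^{-6Nr_j^2}=0.1+\sum_{j\ge0}e^{-3\cdot4^j}<\tfrac14 .\qquad\square$$

### C.2 Proof of Theorem 4.1

**Step 1: the collapsed state separates at rate $cd$.** Take $k$ and $\Psi$ from Lemma C.2, and let $U=(P_k,(I-P_k)\mu_\infty)$. Represent $U$ by (3.2). The event $\mathcal G=\{R_{k+1}\le10/(k+1)\}$ has probability at least $0.9$ by Markov's inequality.

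For $D=(H,v)$,
$$\langle U-\Psi(\theta),D\rangle=\langle P_k-\mathbb EP_k,\ H-v\mu^\top\rangle+\sqrt{R_{k+1}}\,v^\top(I-P_k)\Sigma^{1/2}z .$$
Integrate over $z$ first and then apply Lemma C.1(ii). This gives
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,e^{s\langle U-\Psi(\theta),D\rangle}\big]\le e^{Cs^2|D|^2/d}.$$
A Chernoff bound proves (C.3) at rate $cd$. By Section 3.1, this statistic is available at every generation.

**Step 2: early generations separate at rate $cn/T$.** Now take $\Psi(\theta)=(\mu,\Sigma+\mu\mu^\top)$, which is bi-Lipschitz on $\Theta_K$. The vector $U_t=\Psi(\theta_t)$ consists of empirical moments of samples from $\theta_{t-1}$, so it is a martingale. Let $\tau$ be the first time its matrix component differs from its initial value by more than $1$ in operator norm.

Fix $D=(v,H)$ with $\|H\|\le C$. Before $\tau$, the current mean and covariance are bounded by $C$. The increment $\langle U_{t+1}-U_t,D\rangle$ is then an average of $n$ independent centered quadratic polynomials of standard Gaussians. Their coefficients have norm at most $C|D|$, and their quadratic part has operator norm at most $C$.

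Diagonalizing the quadratic part shows that the conditional moment generating function is at most $\exp(Cs^2|D|^2/n)$ for $|s|\le cn$. Taking $s$ to be a small multiple of $n/T$ gives
$$\mathbb P\big(\langle U_{T\wedge\tau}-U_0,D\rangle\ge|D|^2/4\big)\le e^{-c(n/T)|D|^2}.\tag{C.5}$$

Apply (C.5) to $D=(0,\pm ww^\top)$, with $w$ in a $1/4$-net of the unit sphere. This yields $\mathbb P(\tau\le T)\le2\cdot9^de^{-cn/T}$. If $n/T\ge Cd$, the event $\mathcal G=\{\tau>T\}$ has probability at least $0.9$, and (C.5) gives separation at rate $cn/T$.

For $T=1$ we have $U_{1\wedge\tau}=U_1$, and no exceptional event is needed. So $N\ge1$ real samples separate at rate $cN$.

**Step 3: putting the steps together.** By Steps 1 and 2, generation $T$ separates at rate $cN_T$. By Lemma C.3, its divergences are at most $CN_T\varrho^2$. A real sample of size $N$ separates at rate $cN$ and has divergences at most $CN\varrho^2$. Applying Lemma C.4 once in each direction proves (4.1). $\square$

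### C.3 Proof of Theorem 4.2

**Step 1: $\mathbb EP_k$ is nearly a polynomial.** Let $\Pi_k=\sum_{j\le k}o_jo_j^\top$ and $A=I-\Sigma_\star/K$, so that $\|A\|\le1-K^{-2}$. A Neumann series in (C.1) gives
$$P_k=K^{-1}\Sigma_\star^{1/2}\sum_{l\ge0}\Pi_k(A\Pi_k)^l\,\Sigma_\star^{1/2}.$$
Expand $\Pi_k(A\Pi_k)^l$ as a sum over indices $j_0,\dots,j_l\le k$. The columns of $O$ are exchangeable, so the expectation of a term depends only on which indices coincide. A pattern with $r$ distinct indices occurs $k(k-1)\cdots(k-r+1)$ times.

Hence $\mathbb E\,\Pi_k(A\Pi_k)^l$ is a polynomial in $k$ of degree at most $l+1$ with no constant term. The terms with $l\ge L-2$ contribute at most $K^2d^{-3}$ to $P_k$ in operator norm.

**Step 2: bias.** By (3.2), the three statistics combined in (4.2) have expectations
$$(I-\mathbb EP_k)\mu_\star,\qquad\frac dk\,\mathbb EP_k,\qquad\frac{(k+1)\mu_\star^\top(I-\mathbb EP_k)\mu_\star+\operatorname{tr}[\Sigma_\star(I-\mathbb EP_k)]}d.\tag{C.6}$$
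By Step 1, each is within $C/d^2$ of a polynomial in $k$ of degree at most $L-1$. Here the matrix is measured in operator norm.

The $c_i$ are the Lagrange weights that evaluate such a polynomial at $k=1$ from the nodes $k_i$. They satisfy $|c_i|\le2$. So the expectations in (4.2) are within $C/d$ of (C.6) at $k=1$.

It remains to compute $\mathbb EP_1$. In an eigenbasis of $\Sigma_\star$ it is diagonal, with entries $\lambda_i\,\mathbb E[x_i^2/(\sigma_\star^2+w)]$. Here $x$ is uniform on the sphere, $w=x^\top\Sigma_\star x-\sigma_\star^2$, and $\sigma_\star^2+w\ge1/K$. Spherical moments and Cauchy–Schwarz give
$$d\,\mathbb E[x_i^2w]=\frac{d\sigma_\star^2+2\lambda_i}{d+2}-\sigma_\star^2=O(1/d),\qquad d\,\mathbb E[x_i^2w^2]\le\sqrt{3\,\mathbb Ew^4}=O(1/d).$$
Expanding the denominator yields $\|d\,\mathbb EP_1-S_\star\|\le C/d$. Therefore
$$|\mathbb E\check\mu-\mu_\star|+\|\mathbb E\check S-S_\star\|+|\mathbb E\check\sigma^2-\sigma_\star^2|\le C/d .$$
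In particular, $|\mathbb E\check S-S_\star|\le C/\sqrt d$.

**Step 3: fluctuations.** We have $m\ge d/(4L^2)$, so
$$\sum_i\frac d{k_i}\le CL^2,\qquad\sum_i\frac1{\sqrt{k_i}}\le\frac{CL^2}{\sqrt d}.\tag{C.7}$$
Lemma C.1(ii) gives $\|\langle H,P_k-\mathbb EP_k\rangle\|_{L^q}\le C\sqrt{q/d}$. With (C.7), this proves the bound for $\check S$. That bound uses only the law of the $P_k$, so it extends to Proposition 3.1.

For $k=k_i$, use (3.2). The term $v^\top(I-P_k)\mu_\star$ deviates from its mean by at most $C\sqrt{q/d}$ in $L^q$. The noise term is centered, and its $L^q$ norm is at most
$$C\sqrt q\,\|R_{k+1}\|_{L^{\lceil q/2\rceil}}^{1/2}\le C\sqrt{q/k},$$
by Lemma C.1(i) and $q\le m<k$. With (C.7), this proves the bound for $\check\mu$.

Finally, expand $\frac{k+1}d|(I-P_k)\mu_\infty|^2$ using (3.2). The signal term and the cross term have standard deviation at most $C/\sqrt d$. The noise term is the product of $(k+1)R_{k+1}$ and $|(I-P_k)\Sigma_\star^{1/2}z|^2/d$. These factors are independent and have bounded means. By Lemma C.1 and conditioning on $P_k$, their variances are at most $C/k$ and $C/d$. The total standard deviation is thus at most $C/\sqrt k$, and (C.7) completes the proof. $\square$

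### C.4 Proof of Corollary 4.1

Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $s$. Together they have at most $(9d)^s$ points. Apply Theorem 4.2 to each net point $w$, with $v=w$, $H=ww^\top$ and $q=\lceil2s\log(9d)\rceil$. This $q$ is at most $m$ for large $d$.

By Markov's inequality and a union bound, with probability tending to one,
$$\sup_{|w|=1,\ w\ s\text{-sparse}}\Big(|w^\top(\check\mu-\mu_\star)|+|w^\top(\check S-S_\star)w|\Big)\le C\sqrt{\frac{s\log^5d}d}\to0.$$
Since $S_\star\succeq K^{-2}I$, the objective defining $\check w$ is uniformly within $o(1)$ of $\sigma_\star w^\top\mu_\star/\sqrt{w^\top\Sigma_\star w}$. This proves the first claim.

For the second, (3.2) gives $\mu_\infty\overset d=\mu_\star+\sqrt{R_1}\,\Sigma_\star^{1/2}z$. The variable $R_1$ stochastically dominates $R_j$ for $j=\lfloor\sqrt d\rfloor$. By Lemma C.1(i), $dR_1\to\infty$ in probability. Hence
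$$\frac{|\mu_\star^\top\mu_\infty|}{\sqrt{\mu_\infty^\top\Sigma_\star\mu_\infty}}=O_{\mathbb P}\Big(\frac{1+\sqrt{R_1}}{\sqrt{dR_1}}\Big)\to0,$$
and the expected risk tends to $1/2$. $\square$

## D OMITTED DETAILS AND PROOFS FOR SECTION 5

### D.1 Proof of Theorem 5.1

**Step 1: reduction to $\theta_\circ=(0,I)$.** Put $U=Q_\perp^\top E$, $\widetilde W_k=U^\top U$ and $A=\Sigma_\circ^{-1}-I$. The matrix $\widetilde W_k$ is almost surely invertible when $d-k\ge p$.

We have $Q_\perp^\top\Sigma_\star^{-1}Q_\perp=I+UAU^\top$ and $U^\top(I+UAU^\top)^{-1}=(I+\widetilde W_kA)^{-1}U^\top$. So (C.1) gives
$$E^\top(I-P_k)=\Sigma_\circ^{-1/2}(I+\widetilde W_kA)^{-1}U^\top Q_\perp^\top\Sigma_\star^{-1/2}.$$
Multiply on the right by $E$, and separately by $\mu_\infty=E\mu_\circ+\Sigma_\star^{1/2}O\xi$. This yields
$$W_k^{-1}-I=\Sigma_\circ^{1/2}(\widetilde W_k^{-1}-I)\Sigma_\circ^{1/2},\qquad W_k^{-1}E^\top(I-P_k)\mu_\infty=\mu_\circ+\Sigma_\circ^{1/2}\widetilde W_k^{-1}U^\top\xi_{>k}.$$
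The estimator thus transforms as the MLE does, and we may take $\theta_\circ=(0,I)$. In that case $\mathcal I^{-1}$ is the covariance of $(\zeta,\zeta\zeta^\top)$ for $\zeta\sim\mathcal N_p(0,I)$. Its two components are uncorrelated.

**Step 2: expansion.** Represent the first $p$ rows of $O$ by $E^\top o_j=V^{-1/2}\zeta_j$. Here the $\zeta_j$ are i.i.d. copies of $\zeta$, independent of $\xi$, and $V=\sum_{j\le d}\zeta_j\zeta_j^\top$.

Put $Z_k=d^{-1/2}\sum_{j\le k}(\zeta_j\zeta_j^\top-I)$. For $u=k/d$ bounded away from $0$ and $1$,
$$\widetilde W_k=(1-u)I-d^{-1/2}(Z_k-uZ_d)+O_{\mathbb P}(1/d).$$
By Theorem 3.1(ii) and Lemma C.1(i), $|\xi_{>k}|^2=(1-u)/u+o_{\mathbb P}(1)$. It follows that
$$\sqrt d\,u(1-u)\,(\check\theta^{(k)}-\theta_\circ)=\Big(u\sum_{j>k}\xi_j\zeta_j,\ \ Z_k-uZ_d\Big)+o_{\mathbb P}(1).\tag{D.1}$$

**Step 3: the Brownian bridge.** Consider (D.1) at the indices $k=\lfloor id/J\rfloor$. By the central limit theorem, the second components converge jointly to the values of a Brownian bridge with the covariance of $\zeta\zeta^\top$.

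Given $\xi$, the first components are centered Gaussian. For $u\le u'$, their covariance converges in probability to
$$uu'\,\frac{1-u'}{u'}\,I=u(1-u')I,$$
which is again the bridge covariance.

To see that the two limits are independent, condition on $\xi$ and split the indices into the $J$ blocks between consecutive values of $k$. In each block, apply an orthogonal transformation to the $\zeta_j$ so that $\sum\xi_j\zeta_j$ becomes a multiple of the first transformed vector. This preserves the block sum $\sum\zeta_j\zeta_j^\top$. Deleting these $J$ first vectors changes each $Z_k$ by $O_{\mathbb P}(d^{-1/2})$ and makes it independent of the first components.

Thus (D.1) converges jointly to $\mathbb B(i/J)$, where $\mathbb B$ is a Brownian bridge with covariance $\mathcal I^{-1}$. By the choice of weights,
$$\sqrt d\,(\check\theta_J-\theta_\circ)\Rightarrow\frac{6J}{J^2-1}\sum_{i=1}^{J-1}\mathbb B(i/J).$$
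The sum has covariance $\frac{J^2-1}{12}\,\mathcal I^{-1}$. The limit therefore has covariance $\frac{3J^2}{J^2-1}\,\mathcal I^{-1}$. $\square$
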